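\documentclass[12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title[Roberts' Theorem on open convex type spaces]{The open convex type spaces on which incentive compatible outcome functions are affine maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator*{\argmax}{arg\,max}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
By Roberts' Theorem, on the unrestricted type space every incentive compatible outcome function with at least three values is an affine maximizer. We determine exactly when this remains true on open convex type spaces, for finitely many outcomes and two or more players. If the players share a type space, we give a necessary and sufficient condition for each prescribed range. If their type spaces differ, we give one for all ranges at once. Both conditions are read off from planar projections. We also show that a connected open type space is determined, up to scaling and translation, by its incentive compatible outcome functions. This answers a question of Lin and Tran for such spaces.
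\end{abstract}

\maketitle

\section{Introduction}

A mechanism collects private valuations from several players, selects an outcome, and charges payments which make honest reporting optimal. One construction is always available: select an outcome that maximizes a weighted sum of the valuations plus a constant. Whether the designer has any other option depends on which valuations are possible. This paper decides the question when the possible valuations form an open convex set.

We work with deterministic mechanisms on $m\ge 3$ outcomes and $n\ge 2$ players. Player $i$ has a type $t^i$ in a nonempty type space $\T^i\subseteq\R^m$, and $t^i_k$ is her value for outcome $k$. Put $\T=\T^1\times\dots\times\T^n$. An outcome function $g:\T\to[m]$ is \emph{incentive compatible} (IC) if there is a payment function $p:\T\to\R^n$ such that
\[ t^i_{g(t)}-p(t)_i\ \ge\ t^i_{g(s)}-p(s)_i \]
whenever $s,t\in\T$ differ only in the type of player $i$. An outcome function with range $A$ is an \emph{affine maximizer} if there are weights $\alpha_i\ge0$ with sum $1$ and constants $\gamma_k\in\R$ such that
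\begin{equation}\label{eqn:am}
g(t)\in\argmax_{k\in A}\Big(\sum_{i=1}^n\alpha_it^i_k+\gamma_k\Big)\qquad\text{for all }t\in\T .
\end{equation}

Roberts \cite{Roberts} proved that if every $\T^i$ equals $\R^m$, then every IC outcome function with at least three values is an affine maximizer. It is a long-standing problem to find the smaller type spaces on which this survives; see the introduction of \cite{MS}. The theorem fails on a cube, by an example of Meyer-ter-Vehn and Moldovanu \cite{MM}, \cite[Example 1]{MS}. Mishra and Sen \cite{MS} recover it on cubes for neutral outcome functions. Lavi, Mu'alem and Nisan \cite{LMN03} obtain almost affine maximizers on certain order-based domains, again under extra hypotheses on the outcome function. Carbajal, McLennan and Tourky \cite{CMT} give a sufficient richness condition on the domain, which also allows infinitely many outcomes. For two players and two tasks, Christodoulou, Koutsoupias and Kov\'acs \cite{CKK} find scheduling mechanisms that are affine except for one curved boundary.

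Lin and Tran \cite{LT} approach the problem through tropical geometry. They ask whether an IC outcome function becomes an affine maximizer after a perturbation of the types that preserves the set of IC outcome functions. For finite type spaces they show that this can be done for two players if only one player's set has to be preserved, and that it fails in general. They leave continuous type spaces open, and ask which of these are determined by their IC outcome functions.

Our main results are necessary and sufficient conditions for Roberts' Theorem on open convex type spaces. They assume nothing about the outcome function except its range. To state them, let $\D\subseteq\R^m$ be open and convex. For distinct outcomes $j,k,l$ put
\[ Q_{jkl}=\{(w_l-w_k,\ w_j-w_k): w\in\D\}\subseteq\R^2,\qquad U_{jkl}(x)=\sup\{y:(x,y)\in Q_{jkl}\}. \]
The function $U_{jkl}$ is defined on the open interval $I_{kl}=\{w_l-w_k:w\in\D\}$. It is either finite and concave, or identically $+\infty$. We say that
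\begin{itemize}
\item $j$ \emph{covers} the pair $\{k,l\}$ if $U_{jkl}\equiv+\infty$, or $U_{jkl}$ is affine with slope in $[0,1]$;
\item $j$ and $l$ are \emph{compatible at} $k$ if any two points of $Q_{jkl}$ have a common upper bound in $Q_{jkl}$, for the coordinatewise order;
\item $j$ and $l$ are \emph{linked at} $k$ if they are compatible at $k$, or $Q_{jkl}$ contains a line.
\end{itemize}
The first notion is symmetric in $k,l$, since $U_{jlk}(x)=U_{jkl}(-x)+x$. The other two are symmetric in $j,l$.

\begin{theorem}[Common type space, prescribed range]\label{thm:main}
Let $n\ge2$, let $\T^1=\dots=\T^n=\D$ be open and convex, and let $A\subseteq[m]$ have at least three elements. Every IC outcome function with range $A$ is an affine maximizer if and only if
\begin{enumerate}
\item[(a)] every pair of outcomes in $A$ is covered by a third outcome in $A$, and
\item[(b)] for every $k\in A$, the pairs linked at $k$ form a connected graph on $A\setminus\{k\}$.
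\end{enumerate}
\end{theorem}

The case $A=[m]$ is the usual form of Roberts' Theorem, for surjective outcome functions. The answer does not depend on $n$. When the type spaces differ, we write $Q^i_{jkl}$, $U^i_{jkl}$ and $I^i_{kl}$ for the objects attached to $\T^i$.

\begin{theorem}[Different type spaces, all ranges]\label{thm:different}
Let $n\ge2$ and let $\T^1,\dots,\T^n$ be open and convex. Every IC outcome function with at least three values is an affine maximizer if and only if, for all distinct outcomes $j,k,l$,
\begin{enumerate}
\item[(c)] $j$ and $l$ are compatible at $k$ in every $\T^i$, and
\item[(d)] whenever $U^i_{jkl}$ and $U^{i'}_{jkl}$ are finite for two players $i\neq i'$, they are affine with the same slope.
\end{enumerate}
\end{theorem}

So if this form of Roberts' Theorem fails, it already fails for two of the players and three of the outcomes. For three outcomes and a common type space, the solutions can be listed. Call $\D$ a \emph{subharmonic space} if
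\[ \D+\R\one=\{w\in\R^m: w_j<(Pw)_j+c_j\text{ for all }j\} \]
for some row-stochastic matrix $P$ and some $c\in(\R\cup\{+\infty\})^m$.

\begin{corollary}\label{cor:sub}
Let $n\geq 2$ players share an open convex type space $\D$. Every IC outcome function with at least three values is an affine maximizer if and only if each outcome covers each pair of other outcomes. This holds on every subharmonic space. For $m=3$ it holds on no other open convex $\D$.
\end{corollary}

In particular, Roberts' Theorem holds for strictly increasing valuations, for strictly convex valuations, and on some bounded type spaces. For surjective outcome functions it also holds when the outcomes are all subsets of a set of public projects and the valuations are strictly increasing and strictly submodular. These examples are worked out in Section \ref{sec:examples}.

Our last result concerns the question of Lin and Tran. A perturbation of $\D$ is an arbitrary map $\phi:\D\to\R^m$. Let $\IC(\phi)$ be the set of functions $\D\to[m]$ that are IC for a single player whose valuation at $w$ is $\phi(w)$.

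\begin{theorem}\label{thm:rigid}
Let $m\geq 3$ and let $\D\subseteq\R^m$ be open and connected. Then $\IC(\phi)=\IC(\mathrm{id})$ if and only if there are $\lambda>0$ and $b\in\R^m$ such that $\phi(w)\in\lambda w+b+\R\one$ for all $w\in\D$.
\end{theorem}

Such perturbations do not change the set of affine maximizers. Hence, on open convex type spaces, the perturbed Roberts' problem of \cite{LT} in which every player's IC set is preserved can be solved for $g$ only if $g$ is already an affine maximizer. Theorems \ref{thm:main} and \ref{thm:different} therefore also say when that problem is always solvable.

The proofs study the boundaries between the regions where $g$ is constant. Near a point where three regions meet, $g$ is an affine maximizer. This step is a local version of the classical arguments in \cite{Roberts,LMN09,MS}. The new work is global. A boundary between two regions can be bent, as in the examples of \cite{MM,CKK}, unless a third region holds it in place. Conditions (a) and (d) ensure that a boundary which is held somewhere is held everywhere. Conditions (b) and (c) prevent different parts of the type space from using different weights. The word ``linked'' is borrowed from a loosely analogous condition for the Gibbard--Satterthwaite Theorem \cite{ACS}.

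Section \ref{sec:background} collects standard tools and gives examples. Section \ref{sec:boundaries} describes the boundaries of an IC outcome function on arbitrary open convex type spaces. The results above are proved in Section \ref{sec:proofs}, and Section \ref{sec:summary} lists what remains open.

\vskip12pt\noindent
\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, and $\one$ for an all-ones vector. A profile $t\in\T$ is an $n\times m$ matrix with rows $t^i\in\R^m$ and columns $t_k\in\R^n$. The letter $w$ denotes a single type. The set of weight vectors is $\Delta=\{\alpha\in\R^n_{\ge0}:\sum_i\alpha_i=1\}$, so the \emph{score} of $k$ in \eqref{eqn:am} is $\alpha\cdot t_k+\gamma_k$. We write $x\gg y$ if $x_i>y_i$ for all $i$. To \emph{raise} or \emph{lower} a column is to add or subtract a small positive multiple of $\one$. For subsets of $\T$ or $\D$, the word ``closed'' refers to the relative topology.

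\section{Background}\label{sec:background}

\subsection{Background on mechanism design}
By the taxation principle, $g$ is IC if and only if, for each player $i$ and fixed types of the others, $g$ maximizes $t^i_k-q_k$ for some prices $q_k\in\R\cup\{+\infty\}$, not all infinite. See \cite{CT,LT} for the tropical form of this statement. Changing the types one player at a time gives Roberts' positive association of differences.

\begin{lemma}[\cite{Roberts}]\label{lem:pad}
Let $g$ be IC and $s,t\in\T$. If $g(t)=k$ and $s_k-s_l\gg t_k-t_l$ for all $l\ne k$, then $g(s)=k$.
\end{lemma}

The next lemma is a simple local-to-global principle in the spirit of \cite{SY,AK}.

\begin{lemma}\label{lem:glue}
Let $\Omega$ be an open convex subset of a Euclidean space, let $\ell_1,\dots,\ell_m$ be distinct linear functionals, and let $f:\Omega\to[m]$ have range $A$. Suppose each point has a neighborhood on which $f$ maximizes $\ell_k+c_k$, for some $c_k\in\R\cup\{-\infty\}$ that are not all infinite. Then there is $\gamma\in\R^A$ such that $f$ maximizes $\ell_k+\gamma_k$ over $k\in A$ on all of $\Omega$.
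\end{lemma}

\begin{proof}
Take the neighborhoods to be balls. On each ball, $\max_k(\ell_k+c_k)$ has gradient $\ell_f$ outside finitely many hyperplanes. So two of these functions differ by a constant where both are defined. As $\Omega$ is simply connected, there is a function $\Psi$ on $\Omega$ that agrees with each of them up to a constant. It is locally convex, hence convex, and $\ell_{f(t)}$ is a subgradient at $t$. Thus for $k\in A$, the function $\Psi-\ell_k$ attains its minimum at every point of $f^{-1}(k)$. Let $\gamma_k$ be this minimum.
\end{proof}

\subsection{Background on convex geometry}
In this subsection $\Omega$ is an open convex subset of a finite-dimensional affine space. A set is \emph{locally convex} if it meets some ball around each of its points in a convex set.

\begin{lemma}[Tietze--Nakajima]\label{lem:tietze}
A connected, locally convex set $X$ that is closed in $\Omega$ is convex.
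\end{lemma}

\begin{proof}
For sets closed in the whole space this is the classical theorem; see \cite{Valentine}. In general, join two points of $X$ by a path in $X$, and let $K\subset\Omega$ be the convex hull of the path. Apply the classical theorem to the component of the compact set $X\cap K$ that contains the path.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $Z$ be closed in $\Omega$, let $N\subseteq\Omega$ be a connected open set containing $Z$, and let $N^-$ be open and closed in $N\setminus Z$. Let $E$ be a component of $\Omega\setminus Z$ that meets $N^-$.
\begin{enumerate}
\item[(i)] We have $E\cap N\subseteq N^-$.
\item[(ii)] If every $y\in Z$ is the center of an open ball $B_y\subseteq N$ such that $B_y\cap N^-$ is convex, then the closure of $E$ in $\Omega$ is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $H_1(\Omega)=0$, the Mayer--Vietoris map $H_0(N\setminus Z)\to H_0(N)\oplus H_0(\Omega\setminus Z)$ is injective. Hence $E\cap N$ lies in one component of $N\setminus Z$, which gives (i). For (ii), a boundary point $y$ of $E$ in $\Omega$ lies in $Z$. By (i), the nonempty set $E\cap B_y$ is contained in $N^-\cap B_y$. The latter set is connected and misses $Z$, so the two are equal. The closure of $E$ is therefore locally convex, and Lemma \ref{lem:tietze} applies.
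\end{proof}

\subsection{Examples}\label{sec:examples}
All of our conditions depend only on $\D+\R\one$. If this set is closed under coordinatewise maximum, that is, if it is max-plus tropically convex, then all pairs are compatible at every $k$. Indeed, for two types $w,w'$ the required upper bound comes from $\max(w-w_k\one,\ w'-w'_k\one)$. In the examples below all players share the type space.

\begin{example}[Bounded type spaces]
On the cube $(0,1)^m$ we have $U_{jkl}(x)=\min(1,1+x)$. No pair is covered, so Roberts' Theorem fails for every range. Now let $\bar w$ be the mean of the coordinates of $w$, and put
\[ \D=\{w:\ |\bar w|<1,\ \ w_j<\bar w+1/m\text{ for all }j\}. \]
This bounded space is subharmonic, so Roberts' Theorem holds on it. Up to constants, it consists of the negative valuations with sum $-1$. Its mirror image $-\D$ corresponds to the positive valuations with sum $1$. There $U_{jkl}(x)=\min(1-x,1+2x)$, and the theorem fails.
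\end{example}

\begin{example}[Ordered outcomes]
The valuations with $w_1<\dots<w_m$ form a subharmonic space, and so do those with $2w_j<w_{j-1}+w_{j+1}$ for $1<j<m$. For a partial order $\prec$ on $[m]$, let $\D=\{w:w_j<w_k\text{ whenever }j\prec k\}$. This set is tropically convex. An outcome $j$ covers $\{k,l\}$ unless $k$ and $l$ are incomparable and both lie above $j$. So Roberts' Theorem holds for all ranges exactly when the outcomes above any given outcome form a chain. For surjective outcome functions, it fails exactly when two incomparable outcomes both lie above all the others.
\end{example}

\begin{example}[Public projects]
Let the outcomes be all subsets of $[d]$, where $d\ge2$. For $e\in[d]$, let $a^e$ be the valuation equal to $1$ on the sets containing $e$, and to $0$ on the others. Let $\D$ be an open convex cone of increasing set functions whose closure contains every $a^e$. For instance, take the strictly increasing functions that are strictly submodular, or those that are strictly supermodular. Then every surjective IC outcome function is an affine maximizer. (For sets of a fixed size and submodular valuations, compare \cite{PSS}.)

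To check (a), note that $\D$ is stable under adding positive multiples of $a^e$. Let $S,S'$ be distinct proper subsets of $[d]$. Add a large multiple of $a^e$ with $e\notin S\cup S'$, or, if there is no such $e$, of $a^e+a^{e'}$ with $e\in S\setminus S'$ and $e'\in S'\setminus S$. This shows that $[d]$ covers $\{S,S'\}$ with $U\equiv+\infty$. For a pair $\{S,[d]\}$, use the types $\varepsilon w+Ma^e$ with $w\in\D$, $e\notin S$ and $\varepsilon\to0$. If $S\ne\emptyset$, they show that $\emptyset$ covers the pair with $U(x)=0$. If $S=\emptyset$, they show that $\{e\}$ covers it with $U(x)=x$. Finally, the types $\varepsilon w+M\sum_{e\notin S}a^e$ show that all pairs are compatible at $S$, which gives (b).
\end{example}

\begin{example}[The role of condition (b)]
Let $\D\subset\R^5$ be defined by
\[ |w_1-w_2|<1,\quad |w_3-w_4|<1,\quad w_1+2w_3<3w_5,\quad 2w_1+w_3<3w_5 . \]
Outcome $5$ covers every pair not containing it. The pairs $\{1,5\},\{2,5\},\{3,5\},\{4,5\}$ are covered by $2,1,4,3$ respectively. So (a) holds for $A=[5]$. But neither $1$ nor $2$ is linked at $5$ to $3$ or $4$, so (b) fails. If we delete the last inequality, then $1$ and $3$ are still not compatible at $5$, but $Q_{153}$ is a half-plane. Now (a) and (b) both hold.
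\end{example}

\section{Boundaries of incentive compatible outcome functions}\label{sec:boundaries}

In this section $\T^1,\dots,\T^n$ are open and convex, and $g$ is a nonconstant IC outcome function with range $A$. Let $J(t)$ be the set of outcomes that $g$ takes in every neighborhood of $t$. Then $g(t)\in J(t)$, and $J(s)\subseteq J(t)$ for all $s$ near $t$. The \emph{boundary} of $g$ is the closed set
\[ \Sigma=\{t\in\T:|J(t)|\ge2\}, \]
and $g$ is locally constant outside $\Sigma$. As $\T$ is connected, each $k\in A$ belongs to $J(t)$ for some $t\in\Sigma$. We call $t$ a \emph{double point} if $|J(t)|=2$, and a \emph{triple point} if $|J(t)|\ge3$.

\subsection{Local structure}

\begin{definition}
A point $t\in\Sigma$ is \emph{flat with weight} $\alpha\in\Delta$ if
\begin{equation}\label{eqn:flat}
J(s)=\argmax_{k\in J(t)}\ \alpha\cdot(s_k-t_k)\qquad\text{for all $s$ near $t$.}
\end{equation}
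\end{definition}

The weight is unique. Indeed, take distinct $k,l\in J(t)$ and lower all other columns. Near the resulting point, $\Sigma$ is a level set of $\alpha\cdot(s_l-s_k)$, and this determines $\alpha$. All points of $\Sigma$ near a flat point are flat with the same weight.

If $g$ is an affine maximizer, then $J(t)$ is the set of outcomes with the highest score, because raising a column breaks a tie in its favor. In that case all points of $\Sigma$ are flat with one weight, and each set $\{t:k\in J(t)\}$ is convex. Conversely, if all points of $\Sigma$ are flat with one weight $\alpha$, then $g$ is an affine maximizer, by Lemma \ref{lem:glue} with $\ell_k(t)=\alpha\cdot t_k$.

\begin{proposition}\label{prop:local}
\leavevmode
\begin{enumerate}
\item[(i)] Let $t$ be a double point with $J(t)=\{k,l\}$. There is a continuous nondecreasing function $h:\R^n\to\R$, with $h(x+c\one)=h(x)+c$ for all $c\in\R$, such that for $s$ near $t$ the set $J(s)$ is $\{k\}$, $\{k,l\}$ or $\{l\}$ according as $h(s_l-s_k)$ is negative, zero or positive.
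\item[(ii)] Every triple point is flat.
\end{enumerate}
\end{proposition}

\begin{proof}
Translate the point to $0$ and put $J=J(0)$. Let $B_r$ be the set of matrices with all entries in $(-r,r)$. Choose $\rho>0$ with $B_{5\rho}\subseteq\T$ and $g(B_{5\rho})=J$.

Let $s,u\in B_\rho$ with $g(s)=k$ and $g(u)=l\ne k$. Then $u_k-u_l\gg s_k-s_l$ is impossible. Otherwise define $v\in B_{5\rho}$ by $v_k=\frac12(s_k-s_l+u_k-u_l)$, $v_l=0$, and $v_j=-4\rho\one$ for all other $j$. Lemma \ref{lem:pad} gives $g(v)=k$ by comparison with $s$, and $g(v)=l$ by comparison with $u$.

For $k<l$ in $J$ define
\[ h_{kl}(x)=\sup\big\{\min_i\,(x-s_k+s_l)_i:\ s\in B_\rho,\ g(s)=k\big\},\qquad h_{lk}(x)=-h_{kl}(-x). \]
These functions are finite, nondecreasing, and increase by $c$ when $c\one$ is added to $x$. In particular they are continuous. By the previous paragraph and continuity, for all distinct $k,l\in J$ and all $s\in B_\rho$,
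\begin{equation}\label{eqn:h}
k\in J(s)\quad\Longrightarrow\quad h_{kl}(s_k-s_l)\ge0 .
\end{equation}
Taking $s=0$ gives $h_{kl}(0)=0$. Part (i) follows with $h=h_{lk}$. At a zero of $h$, raising or lowering column $l$ shows that both outcomes lie in $J(s)$.

For (ii), let $j,k,l\in J$ be distinct and let $x,y\in\R^n$ be small. Put
\[ 3\eta=h_{jk}(x)+h_{kl}(y)+h_{lj}(-x-y). \]
Define $s\in B_\rho$ by $s_k=0$, $s_j=x+(\eta-h_{jk}(x))\one$ and $s_l=-y-(\eta-h_{kl}(y))\one$, with all other columns equal to $-\frac\rho2\one$. Then
\[ h_{jk}(s_j-s_k)=h_{kl}(s_k-s_l)=h_{lj}(s_l-s_j)=\eta, \]
and $h_{qk}(s_q-s_k)=-\rho/2$ for every other $q\in J$. If $\eta\ne0$, then \eqref{eqn:h} excludes every outcome from $J(s)$. So $\eta=0$, that is,
\[ h_{jk}(x)+h_{kl}(y)=h_{jl}(x+y). \]
Setting $x=0$ or $y=0$ and varying $j,k,l$ shows that all the $h_{kl}$ coincide near $0$. This common function is continuous and additive near $0$. Hence it equals $\alpha\cdot x$ there, and $\alpha\in\Delta$ by the two properties of $h_{kl}$. Now \eqref{eqn:h} gives the inclusion $\subseteq$ in \eqref{eqn:flat}. Raising a column gives the reverse inclusion.
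\end{proof}

Thus $\Sigma$ is the graph of a continuous function near a double point, and a cone near a triple point. So $\Sigma$ is locally connected, and its components are open and closed in $\Sigma$.

Let $C$ be a component of $\Sigma$. Around each point of $C$ choose an open ball that meets $\Sigma$ only in $C$, and on which Proposition \ref{prop:local}(i) holds if the point is double, and \eqref{eqn:flat} holds if it is flat. Let $N_C$ be the union of these balls. As $g$ is locally constant on $N_C\setminus C$, Lemma \ref{lem:sep}(i) shows that
\begin{equation}\label{eqn:label}
g\text{ is constant on }E\cap N_C\text{ for each component $E$ of }\T\setminus C.
\end{equation}

\begin{lemma}\label{lem:orthant}
Let $C$ be a component of $\Sigma$ without triple points, and let $t\in C$ with $J(t)=\{k,l\}$. Then the sets
\[ O^+=\{u\in\T:u_l-u_k\gg t_l-t_k\},\qquad O^-=\{u\in\T:t_l-t_k\gg u_l-u_k\} \]
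lie in two different components of $\T\setminus C$. The constant in \eqref{eqn:label} is $l$ for the first component and $k$ for the second.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:local}(i), $J=\{k,l\}$ on all of $C$. Suppose $u\in O^+\cap C$. Along the segment from $t$ to $u$, every coordinate of $s_l-s_k$ increases strictly. So the outcome is $l$ just after $t$, and it is $k$ just before the next point of $C$. This contradicts \eqref{eqn:label}. Hence the convex set $O^+$ misses $C$, and so does $O^-$. Near $t$ we have $g=l$ on $O^+$ and $g=k$ on $O^-$.
\end{proof}

\subsection{Free and pinned points}
A \emph{$kl$-fiber} is a nonempty set of the form
\[ \Phi_{kl}(x)=\{s\in\T:s_l-s_k=x\}. \]
It is convex, and for $\alpha\in\Delta$ and $j\neq k,l$ we have
\begin{equation}\label{eqn:sup}
\sup_{s\in\Phi_{kl}(x)}\alpha\cdot(s_j-s_k)=\sum_{i:\,\alpha_i>0}\alpha_i\,U^i_{jkl}(x_i).
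\end{equation}

\begin{definition}
A double point $t$ with $J(t)=\{k,l\}$ is \emph{free} if $J=\{k,l\}$ on the whole $kl$-fiber through $t$. All other points of $\Sigma$ are \emph{pinned}.
\end{definition}

\begin{lemma}\label{lem:pinned}
The pinned points are flat and form an open subset of $\Sigma$. If $t$ is a pinned double point with $J(t)=\{k,l\}$, then its $kl$-fiber contains a triple point $z$ of the same weight such that $J=\{k,l\}$ on the segment $[t,z)$.
\end{lemma}

\begin{proof}
Let $t$ be a pinned double point and put $x=t_l-t_k$. By Proposition \ref{prop:local}(i), the condition $J=\{k,l\}$ is open in $\Phi_{kl}(x)$. Follow a segment in this fiber from $t$ to a point where the condition fails, and let $z$ be the first such point. Then $J(z)\supsetneq\{k,l\}$, so $z$ is flat with some weight $\alpha$.

Each point of $[t,z)$ has a function $h$ as in Proposition \ref{prop:local}(i). The germ at $x$ of the sign of $h$ is determined by $g$ near that point, and the same $h$ serves for nearby points. So this germ is constant along $[t,z)$. Near $z$ it is the germ of the sign of $y\mapsto\alpha\cdot(y-x)$. Hence $t$ is flat with weight $\alpha$.

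For openness, let $t$ be any pinned point and let $k,l\in J(t)$ be distinct. The $kl$-fiber through $t$ contains a triple point $z$ with $k,l\in J(z)$; take $z=t$ if $t$ is itself triple. Raising a third column $j\in J(z)$ gives a point of this fiber with $J=\{j\}$. All nearby $kl$-fibers contain such a point too. So no point near $t$ with $J=\{k,l\}$ is free.
\end{proof}

The pinned points need not form a closed set. The next lemma identifies the obstruction. Let $t$ be a pinned double point with $J(t)=\{k,l\}$ and weight $\alpha$. Put
\begin{align*}
H&=\{s\in\T:\alpha\cdot(s_l-s_k)=\alpha\cdot(t_l-t_k)\},\\
Z&=\{z\in H: z\text{ is a triple point of weight $\alpha$ and }k,l\in J(z)\}.
\end{align*}
A limit of triple points is a triple point, hence flat, so $Z$ is closed. The \emph{wall} $W(t)$ is the component of $H\setminus Z$ that contains $t$. We call it \emph{narrow} if it contains no $kl$-fiber.

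\begin{lemma}\label{lem:narrow}
Suppose all walls are narrow. Then each component of $\Sigma$ consists either of free points, or of pinned points with a common weight.
\end{lemma}

\begin{proof}
We first show that all points of a wall $W(t)$ are pinned points of $\Sigma$. Let $S$ be the set of points of $W(t)$ that are pinned, have weight $\alpha$, and have $J=\{k,l\}$. It contains $t$, and it is open in $W(t)$ by \eqref{eqn:flat} and Lemma \ref{lem:pinned}. Let $s\in W(t)$ be a limit point of $S$, so that $k,l\in J(s)$. If $s$ were free, its $kl$-fiber would be a connected subset of $H\setminus Z$, and would lie in $W(t)$. So $s$ is pinned. It is then flat, necessarily with weight $\alpha$, and it is a double point because $s\notin Z$. Hence $S=W(t)$.

Now suppose a free point $t^*$, with $J(t^*)=\{k,l\}$, is a limit of pinned points. Let $B$ be a ball around $t^*$ on which Proposition \ref{prop:local}(i) holds with the function $h$. Take a pinned point $t\in B$, let $\alpha$ be its weight, and put $d=(t^*_l-t^*_k)-(t_l-t_k)$. Obtain $s$ from $t$ by adding $d-(\alpha\cdot d)\one$ to column $l$. If $t$ is close enough to $t^*$, then $[t,s]\subset H\cap B$. As $B$ contains no triple points, $s\in W(t)$, so $s$ is a pinned point of $\Sigma$. Therefore
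\[ 0=h(s_l-s_k)=h\big(t^*_l-t^*_k-(\alpha\cdot d)\one\big)=-\alpha\cdot d . \]
This means that $s$ lies in the $kl$-fiber of $t^*$, so $s$ is free, a contradiction.

The pinned points are thus both open and closed in $\Sigma$, and their weight is locally constant.
\end{proof}

\subsection{Bending a boundary}
The following lemma is a general form of the device used in the examples of \cite{MM,CKK}. In all constructions, affine maximizers break ties in favor of the smallest index.

\begin{lemma}\label{lem:bend}
Let $g_0$ be an affine maximizer with range $A$, weight $(\frac12,\frac12,0,\dots,0)$ and constants $\gamma$. Suppose there are distinct $k,l\in A$ and $(x_1,x_2)\in I^1_{kl}\times I^2_{kl}$ such that
\[ \tfrac12(x_1+x_2)=\gamma_k-\gamma_l,\qquad \tfrac12\big(U^1_{jkl}(x_1)+U^2_{jkl}(x_2)\big)<\gamma_k-\gamma_j\quad\text{for all }j\in A\setminus\{k,l\}. \]
Then some IC outcome function with range $A$ is not an affine maximizer.
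\end{lemma}

\begin{proof}
Put $\xi=\xi(t)=(t^1_l-t^1_k,\ t^2_l-t^2_k)$. Finite concave functions on open intervals are continuous. So there is an open disc $X\subset I^1_{kl}\times I^2_{kl}$ centered at $(x_1,x_2)$ such that, when $\xi\in X$, every $j\in A\setminus\{k,l\}$ has a lower score than $k$. Choose a smooth function $\varphi$ with compact support in $X$, positive at the center, and with partial derivatives less than $\frac12$ in absolute value. For $\xi\notin X$ put $g_1=g_0$. For $\xi\in X$ put $g_1=l$ if
\[ \tfrac12(\xi_1+\xi_2)+\varphi(\xi)>\gamma_k-\gamma_l, \]
and $g_1=k$ otherwise. The range of $g_1$ is $A$, and $g_1$ depends only on players $1$ and $2$.

Where $\xi$ is outside the support of $\varphi$, the function $g_1$ maximizes the scores of $g_0$. Where $\xi\in X$, it is an increasing threshold rule in $t^i_l-t^i_k$ for each of $i=1,2$. By Lemma \ref{lem:glue}, applied to one player at a time, and the taxation principle, $g_1$ is IC.

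The line $\frac12(\xi_1+\xi_2)=\gamma_k-\gamma_l$ contains two points of $X$ outside the support of $\varphi$ that are symmetric about the center. Choose a profile over each. For the function $g_1$, both profiles have $k\in J$, while their midpoint has $J=\{l\}$. So $g_1$ is not an affine maximizer.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}: sufficiency}
Assume (a) and (b), and let $g$ be IC with range $A$. For $w\in\D$, let $\delta w\in\T$ be the profile in which every player has type $w$. These profiles form the \emph{diagonal}. For $\alpha\in\Delta$, define $\pi_\alpha:\T\to\D$ by $\pi_\alpha t=\sum_i\alpha_it^i$.

\smallskip\noindent\emph{Step 1: moving flat points.}
Let $t$ be flat with weight $\alpha$. Suppose that $t$ is a triple point, or that all points of $\Sigma$ are flat. We claim that every $s$ with $\pi_\alpha s=\pi_\alpha t$ is flat with weight $\alpha$ and has $J(s)=J(t)$. In particular this holds for $s=\delta\pi_\alpha t$.

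By \eqref{eqn:flat}, the points $s$ with these properties form an open subset of the convex set $\pi_\alpha^{-1}(\pi_\alpha t)$. A limit point of this subset has $J\supseteq J(t)$, so it is flat under either hypothesis. Its weight must be $\alpha$, and then \eqref{eqn:flat} shows that it has $J=J(t)$. The subset is therefore closed too, which proves the claim.

\smallskip\noindent\emph{Step 2: the diagonal.}
We show that there is $\gamma\in\R^A$ with
\begin{equation}\label{eqn:diag}
J(\delta w)=\argmax_{k\in A}\,(w_k+\gamma_k)\qquad\text{for all }w\in\D,
\end{equation}
and that $g$ takes every value in $A$ on the diagonal.

Fix $w^0\in\D$. Both parts of Proposition \ref{prop:local} show that for $w$ near $w^0$, the set $J(\delta w)$ consists of the maximizers of $w_k-w^0_k$ over $k\in J(\delta w^0)$. In particular, $J(\delta w^0)$ is the set of values that $g\circ\delta$ takes arbitrarily near $w^0$. Lemma \ref{lem:glue} now gives \eqref{eqn:diag} with the range $A'$ of $g\circ\delta$ in place of $A$.

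Every component of $\Sigma$ without triple points meets the diagonal. This follows from Lemma \ref{lem:orthant}, since the diagonal is connected and meets both $O^+$ and $O^-$. Now let $k\in A$. If $k\in J(z)$ for some triple point $z$, then $k\in A'$ by Step 1. Otherwise the nonempty set $\{t\in\Sigma:k\in J(t)\}$ consists of double points, so it is open and closed in $\Sigma$. It then contains a component without triple points, and again $k\in A'$. Hence $A'=A$.

\smallskip\noindent\emph{Step 3: there are no free points.}
Let $k,l\in A$ be distinct, and let $j\in A$ cover $\{k,l\}$. We claim that for every $\alpha\in\Delta$ and every fiber $\Phi_{kl}(x)$,
\begin{equation}\label{eqn:cover}
\alpha\cdot x=\gamma_k-\gamma_l\quad\Longrightarrow\quad \alpha\cdot(s_j-s_k)>\gamma_k-\gamma_j\ \text{ for some }s\in\Phi_{kl}(x).
\end{equation}
If $U_{jkl}\equiv+\infty$, this is clear from \eqref{eqn:sup}. Otherwise $U_{jkl}(y)=\lambda y+c$ with $0\le\lambda\le1$. By Step 2 there is $w$ with $j\in J(\delta w)$. Since $\D$ is open,
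\[ c>(1-\lambda)(w_j-w_k)+\lambda(w_j-w_l)\ge(1-\lambda)\gamma_k+\lambda\gamma_l-\gamma_j . \]
So the supremum in \eqref{eqn:sup} is $\lambda(\gamma_k-\gamma_l)+c>\gamma_k-\gamma_j$, as claimed.

Next we show that all walls are narrow. Let $t$ be a pinned double point with $J(t)=\{k,l\}$ and weight $\alpha$. Write $\pi=\pi_\alpha$, and let $z$ be given by Lemma \ref{lem:pinned}. By Step 1, $\delta\pi z$ has the same weight and the same set $J$ as $z$. So by \eqref{eqn:diag}, $H=\pi^{-1}(H_0)$, where $H_0=\{w\in\D:w_l-w_k=\gamma_k-\gamma_l\}$. Put
\[ V=\{w\in\D:J(\delta w)=\{k,l\}\}, \]
a convex and relatively open subset of $H_0$. For $t'\in[t,z)$ near $z$, compare \eqref{eqn:flat} at $z$ and at $\delta\pi z$. This shows that $\pi t'\in V$ and that $\delta\pi t'$ has weight $\alpha$.

The set $\delta V$ lies in the $kl$-fiber of the triple point $\delta\pi z$. So its points are pinned, and by connectedness they all have weight $\alpha$. If $w$ is a boundary point of $V$ in $H_0$, then $\delta w$ is a triple point by \eqref{eqn:diag}, and so $\delta w\in Z$. By Step 1, $\pi^{-1}(w)\subseteq Z$. Thus the connected set $\pi(W(t))$ meets $V$ and misses its boundary, so it lies in $V$. By \eqref{eqn:cover}, every $kl$-fiber in $H$ contains a point $s$ with $\pi s\notin V$. Hence $W(t)$ is narrow.

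Suppose there is a free point, with $J=\{k,l\}$. By Lemma \ref{lem:narrow} its component consists of free points, and by Step 2 this component meets the diagonal. So $J=\{k,l\}$ on all of $\Phi_{kl}((\gamma_k-\gamma_l)\one)$. Take any $\alpha$, and let $s$ be the point of this fiber given by \eqref{eqn:cover}. Then $\delta\pi_\alpha s$ lies in the same fiber, but $k\notin J(\delta\pi_\alpha s)$. This contradiction shows that all points of $\Sigma$ are pinned, hence flat.

\smallskip\noindent\emph{Step 4: there is only one weight.}
Fix $k\in A$. The set $X_k=\{t:k\in J(t)\}$ is closed, and it is locally convex by \eqref{eqn:flat}. From any of its points we can reach $\Sigma$ along a segment inside $X_k$, and then reach the diagonal inside $X_k$ by Step 1. The diagonal part of $X_k$ is convex by \eqref{eqn:diag}. So $X_k$ is connected, and by Lemma \ref{lem:tietze} it is convex.

Let $R=\{w:J(\delta w)=\{k\}\}$ and fix $w^0\in R$. The set $\D\setminus R$ is the union of the nonempty convex sets
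\[ K_j=\{w\in\D:w_j+\gamma_j\ge w_k+\gamma_k\},\qquad j\in A\setminus\{k\}. \]
For $w\in\D\setminus R$, let $r(w)$ be the first point of $[w^0,w]$ outside $R$. The map $r$ is continuous, and $\delta r(w)\in\Sigma\cap X_k$. So the weight of $\delta r(w)$ takes a constant value $\alpha^j$ for $w\in K_j$.

Let $j$ and $l$ be linked at $k$, and suppose that $\alpha=\alpha^j$ and $\beta=\alpha^l$ differ. Then $K_j\cap K_l=\emptyset$, so $j$ and $l$ are not compatible at $k$. Hence $Q_{jkl}$ contains a line. This line is not parallel to an axis, since otherwise $Q_{jkl}$ would be a product of intervals, and $j,l$ would be compatible. Consider profiles $u$ in which all types project to this line. As $\alpha$ and $\beta$ are linearly independent, the pair $\big(\alpha\cdot(u_j-u_k),\ \beta\cdot(u_l-u_k)\big)$ takes every value in $\R^2$ on such profiles. So we can choose $u$ with $\pi_\alpha u\in K_j$ and $\pi_\beta u\in K_l$.

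Put $u(\tau)=(1-\tau)\,\delta w^0+\tau u$. There are $\tau_1,\tau_2\in(0,1]$ with
\[ \pi_\alpha u(\tau_1)=r(\pi_\alpha u),\qquad \pi_\beta u(\tau_2)=r(\pi_\beta u). \]
By Step 1, $u(\tau_1)$ and $u(\tau_2)$ lie in $\Sigma\cap X_k$ and have weights $\alpha$ and $\beta$. So $\tau_1\ne\tau_2$, and by symmetry we may assume $\tau_1<\tau_2$. Take $q\in J(u(\tau_1))$ with $q\ne k$. The affine function $\alpha\cdot(u(\tau)_q-u(\tau)_k)$ is less than $\gamma_k-\gamma_q$ at $0$ and equal to it at $\tau_1$, so it is strictly increasing. By \eqref{eqn:flat}, $u(\tau)\notin X_k$ for $\tau$ slightly larger than $\tau_1$. This contradicts the convexity of $X_k$.

By (b), all the $\alpha^j$ are therefore equal to one vector $\alpha(k)$. If $\delta w\in\Sigma\cap X_k$, then $r(w)=w$, so $\delta w$ has weight $\alpha(k)$. It follows that $\alpha(k)=\alpha(l)$ whenever $k,l\in J(\delta w)$. Thus $w\mapsto\alpha(g(\delta w))$ is locally constant on $\D$, and hence constant. By Step 1, all points of $\Sigma$ have the same weight. So $g$ is an affine maximizer. \qed

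\subsection{Proof of Theorem \ref{thm:main}: necessity}
Suppose first that (a) fails for the pair $\{k,l\}$. Let $j$ range over $A\setminus\{k,l\}$ and write $U_j=U_{jkl}$. Each $U_j$ is finite. Choose $x_1<x_2$ in $I_{kl}$ so that every $U_j$ that is not affine on $I_{kl}$ is not affine on $[x_1,x_2]$. Put
\[ a=\tfrac12(x_1+x_2),\qquad b_j=\tfrac12\big(U_j(x_1)+U_j(x_2)\big),\qquad \psi(w)=\max(w_k,\ w_l-a). \]
Then
\[ \sup_{w\in\D}\big(w_j-\psi(w)\big)=\sup_{x\in I_{kl}}\big(U_j(x)-\max(0,x-a)\big)>b_j . \]
Indeed, take $x=a$ if $U_j$ is not affine, $x>a$ if it is affine with slope greater than $1$, and $x<a$ if it is affine with negative slope. So there is a finite set $F\subset\D$ such that
\[ \gamma_j:=-\max_{w\in F}\big(w_j-\psi(w)\big)<-b_j\qquad\text{for all }j. \]
Put $\gamma_k=0$ and $\gamma_l=-a$, and let $g_0$ maximize $\frac12(t^1_q+t^2_q)+\gamma_q$ over $q\in A$. For $w\in F$ the highest score at $\delta w$ is $\psi(w)$, and each $j$ attains it for some $w\in F$. The outcomes $k$ and $l$ have the highest score when $t^i_l-t^i_k=x_i$ for $i=1,2$. By raising columns we see that $g_0$ has range $A$. Lemma \ref{lem:bend} now gives an IC outcome function with range $A$ that is not an affine maximizer.

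Suppose next that (b) fails at $k$. Split $A\setminus\{k\}$ into nonempty sets $B$ and $B'$ such that no $l\in B$ is linked at $k$ to any $j\in B'$. For each such pair, choose two types whose images have no common upper bound in $Q_{jkl}$. Let $F$ be the finite set of all these types, and put $p^0_q=\max_{w\in F}(w_q-w_k)$ for $q\in A$. Each outcome in $A$ maximizes $w_q-p^0_q$ at some $w\in F$, so it is the unique maximizer at some $w\in\D$. This remains true for the prices $p_k=0$ and $p_q=p^0_q+\varepsilon$, $q\ne k$, if $\varepsilon>0$ is small.

Fix $l\in B$ and $j\in B'$, and let $\sigma$ be the support function of $Q_{jkl}$. This set misses the quadrant $(p^0_l,p^0_j)+\R^2_{\ge0}$. So there is a nonzero $\mu\in\R^2_{\ge0}$ with $\sigma(\mu)\le\mu_1p^0_l+\mu_2p^0_j$, and hence
\begin{equation}\label{eqn:support}
\sigma(\mu)<\mu_1p_l+\mu_2p_j .
\end{equation}
Both coordinates of $\mu$ are positive, because $Q_{jkl}$ contains points with first coordinate above $p_l$, and points with second coordinate above $p_j$. Since $Q_{jkl}$ contains no line, the cone on which $\sigma$ is finite has an interior point. Move $\mu$ slightly toward this point. By convexity of $\sigma$, \eqref{eqn:support} still holds, $\mu$ is still positive, and now $\sigma$ is continuous at $\mu$.

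Let $\alpha=(\frac12,\frac12,0,\dots,0)$ and $\beta=(\frac12+\eta,\frac12-\eta,0,\dots,0)$. For small $\eta>0$ and all $t\in\T$,
\[ \mu_1\,\alpha\cdot(t_l-t_k)+\mu_2\,\beta\cdot(t_j-t_k)\le\sum_{i=1}^2\sigma(\mu_1\alpha_i,\mu_2\beta_i)<\mu_1p_l+\mu_2p_j . \]
One value of $\eta$ works for all pairs $l,j$. So the nonempty closed sets
\[ E=\bigcup_{l\in B}\{t:\alpha\cdot(t_l-t_k)\ge p_l\},\qquad E'=\bigcup_{j\in B'}\{t:\beta\cdot(t_j-t_k)\ge p_j\} \]
are disjoint. On $\T\setminus E'$, let $g$ maximize $\alpha\cdot t_q-p_q$ over $B\cup\{k\}$. On $\T\setminus E$, let $g$ maximize $\beta\cdot t_q-p_q$ over $B'\cup\{k\}$. Both rules give $k$ on the overlap. The function $g$ depends only on players $1$ and $2$, and it is IC by Lemma \ref{lem:glue} and the taxation principle. It takes every value in $A$ on the diagonal. The boundary points of $E$ in $\T$ are flat with weight $\alpha$, and those of $E'$ are flat with weight $\beta\ne\alpha$. So $g$ is not an affine maximizer. \qed

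\subsection{Proof of Theorem \ref{thm:different}}
Assume (c) and (d), and let $g$ be IC with at least three values. There is no diagonal now, and we use Lemma \ref{lem:sep} in its place.

\smallskip\noindent\emph{All walls are narrow.}
For fixed $\alpha$, the right side of \eqref{eqn:sup} depends on $x$ only through $\alpha\cdot x$. This is clear if the sum has one term or an infinite term, and it follows from (d) otherwise.

Let $t$ be a pinned double point with $J(t)=\{k,l\}$ and weight $\alpha$. Let $z\in Z$ be given by Lemma \ref{lem:pinned}, and let $Z_0$ be its component in $Z$. Around each $y\in Z_0$ take an open ball $B_y$ of $H$ on which \eqref{eqn:flat} holds, and consider the convex function
\[ f_y(s)=\max_{j\in J(y)\setminus\{k,l\}}\alpha\cdot\big((s_j-s_k)-(y_j-y_k)\big). \]
A point $s\in B_y$ has $J(s)=\{k,l\}$ if $f_y(s)<0$, lies in $Z$ if $f_y(s)=0$, and has $k\notin J(s)$ if $f_y(s)>0$. The zero set of $f_y$ in $B_y$ is star-shaped about $y$, so it lies in $Z_0$. Thus Lemma \ref{lem:sep} applies to the closed set $Z_0$ in $H$, with $N=\bigcup_yB_y$ and $N^-=\{s\in N:J(s)=\{k,l\}\}$.

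Let $E$ be the component of $H\setminus Z_0$ that contains $W(t)$. It contains $[t,z)$, so it meets $N^-$, and its closure is a convex set containing $z$. Take $j\in J(z)\setminus\{k,l\}$. The inequality
\[ \alpha\cdot(s_j-s_k)\le\alpha\cdot(z_j-z_k) \]
holds on $E$ near $z$, and so by convexity on all of $E$. It fails somewhere on the $kl$-fiber of $z$, because $\T$ is open. The supremum of its left side is the same on all $kl$-fibers in $H$, so it fails somewhere on each of them. Hence $W(t)$ is narrow.

\smallskip\noindent\emph{The boundary is connected.}
Suppose not. A segment meets only finitely many components of $\Sigma$. So there are points $t,t'$ in different components $C,C'$ such that the open segment $(t,t')$ misses $\Sigma$. Let $k$ be the outcome on $(t,t')$. Let $E$ and $E'$ be the components of $\T\setminus C$ and $\T\setminus C'$ that contain $(t,t')$. Then $C'\subseteq E$ and $C\subseteq E'$. The open set $E\cup E'$ therefore contains its boundary, so $E\cup E'=\T$.

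Choose $l\in J(t)$ and $j\in J(t')$, both different from $k$. We claim that $E$ contains no $u$ with $u_l-u_k\gg t_l-t_k$. By Lemma \ref{lem:narrow} there are two cases. If $C$ consists of free points, the claim follows from Lemma \ref{lem:orthant}, since $g=k$ on $E\cap N_C$. If $C$ consists of flat points of weight $\alpha$, apply Lemma \ref{lem:sep} to $C$, with $N=N_C$ and $N^-=\{s\in N_C:J(s)=\{k\}\}$. The closure of $E$ is then convex. It satisfies $\alpha\cdot(u_l-u_k)\le\alpha\cdot(t_l-t_k)$ near $t$, hence everywhere, and the claim follows.

In the same way, $E'$ contains no $u$ with $u_j-u_k\gg t'_j-t'_k$. But some $u\in\T$ satisfies both strict inequalities. This follows from openness if $j=l$, and from (c) and openness if $j\neq l$. We have contradicted $E\cup E'=\T$.

So $\Sigma$ is connected. If it consisted of free points, $J$ would be constant on it, and $g$ would have only two values. By Lemma \ref{lem:narrow}, all points of $\Sigma$ are flat with one weight, and $g$ is an affine maximizer.

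\smallskip\noindent\emph{Necessity.}
Suppose (c) fails for player $1$. Then there are numbers $p_j,p_l$ such that the half-spaces $w_j-w_k\ge p_j$ and $w_l-w_k\ge p_l$ each meet $\T^1$, but have no common point in it. Fix $y\in I^2_{kl}$ and put
\[ g(t)=\begin{cases} j&\text{if }t^1_j-t^1_k\ge p_j,\\ l&\text{if }t^1_l-t^1_k\ge p_l\text{ and }t^2_l-t^2_k\ge y,\\ k&\text{otherwise.}\end{cases} \]
Player $1$ chooses from $\{k,j\}$ or $\{k,j,l\}$ at prices $0,p_j,p_l$. Player $2$ faces a constant rule or an increasing threshold rule. So $g$ is IC, and it has three values. It has flat points of weight $(1,0,\dots,0)$ and of weight $(0,1,0,\dots,0)$, so it is not an affine maximizer.

Suppose (d) fails for players $1$ and $2$. Then $\frac12(U^1_{jkl}(x_1)+U^2_{jkl}(x_2))$ is not a function of $x_1+x_2$. If it were, the right derivative of $U^1_{jkl}$ at any point would equal that of $U^2_{jkl}$ at any point, and both functions would be affine with the same slope. So it takes values $b<b'$ at two points with the same mean $a=\frac12(x_1+x_2)$. Put $\gamma_k=0$ and $\gamma_l=-a$, and choose $\gamma_j$ with $b<-\gamma_j<b'$. The affine maximizer on $\{j,k,l\}$ with these constants and weight $(\frac12,\frac12,0,\dots,0)$ takes the values $k$ and $l$ near the fibers over the first point, and the value $j$ somewhere over the second. Lemma \ref{lem:bend} applies at the first point. \qed

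\subsection{Proof of Corollary \ref{cor:sub}}
Theorem \ref{thm:main} for ranges of size three shows that each outcome must cover each pair of other outcomes. Conversely, if $j$ covers $\{k,l\}$, then $U_{jkl}$ is nondecreasing, so $j$ and $l$ are compatible at $k$. Thus the covering condition implies (a) and (b) for every range.

Let $\D$ be subharmonic. We may assume that $P$ has zero diagonal. If $P_{jj}<1$, rearrange the $j$-th inequality and divide by $1-P_{jj}$. If $P_{jj}=1$, the inequality is vacuous, and we replace it by one with $c_j=+\infty$. Now $w_j$ has a single upper bound, and increasing $w_j$ preserves all other inequalities. So the projection that forgets $w_j$ is obtained by substituting this bound in the other inequalities, with $0\cdot\infty=0$. The result is again subharmonic. Project in this way to three outcomes $j,k,l$. The same remark gives $U_{jkl}(x)=P_{jl}\,x+c_j$ for the resulting $P$ and $c$. Hence $j$ covers $\{k,l\}$.

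Finally, let $m=3$ and suppose each outcome covers the other two. We may assume $\D=\D+\R\one$. Extend each $U_{jkl}$ affinely, or by $+\infty$, to all of $\R$. The three inequalities $w_j-w_k<U_{jkl}(w_l-w_k)$ define a subharmonic space $\D'\supseteq\D$. If $\D'\ne\D$, then $\D'$ contains a boundary point $v$ of $\D$. There is a nonzero $\mu$ with $\mu\cdot w<\mu\cdot v$ on $\D$. Its coordinates sum to zero, so $\mu_j>0$ for some $j$. This inequality bounds $U_{jkl}$ on $I_{kl}$, hence on its closure, by an affine function whose value at $v_l-v_k$ is $v_j-v_k$. So $U_{jkl}(v_l-v_k)\le v_j-v_k$, which contradicts $v\in\D'$. \qed

\subsection{Proof of Theorem \ref{thm:rigid}}
A map of the stated form preserves incentive compatibility, since the prices can be transformed in the same way. Conversely, suppose $\IC(\phi)=\IC(\mathrm{id})$. Let $w\ne w'$ and $k\ne l$. There is $f\in\IC(\phi)$ with $f(w)=k$ and $f(w')=l$ if and only if
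\[ \phi_k(w)-\phi_l(w)\ge\phi_k(w')-\phi_l(w'). \]
Necessity follows by adding two incentive constraints, and sufficiency by using a threshold rule with values $k$ and $l$. The same holds for the identity map. Hence $\phi_k(w)-\phi_l(w)=F_{kl}(w_k-w_l)$, where $F_{kl}$ is strictly increasing on an open interval.

For distinct $j,k,l$, we get $F_{jk}(x)+F_{kl}(y)=F_{jl}(x+y)$ on the open set of pairs $(x,y)=(w_j-w_k,w_k-w_l)$. On a small square in this set,
\[ F_{jk}(x+\varepsilon)-F_{jk}(x)=F_{kl}(y+\varepsilon)-F_{kl}(y). \]
So both sides depend only on $\varepsilon$, and they are additive and increasing in $\varepsilon$. Thus $F_{jk}$ and $F_{kl}$ are locally affine with the same positive slope. Their domains are intervals, so they are affine. Varying $j,k,l$ shows that all the $F_{kl}$ have one slope $\lambda>0$. Therefore $\phi(w)-\lambda w$ is constant modulo $\R\one$. \qed

\section{Summary}\label{sec:summary}

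On open convex type spaces, Roberts' Theorem can fail in two ways. A boundary between two outcomes may bend, or different parts of the type space may use different weights. Theorems \ref{thm:main} and \ref{thm:different} detect these failures from planar projections. By Theorem \ref{thm:rigid}, no perturbation that preserves each player's IC outcome functions can repair them.

Three questions remain. The first is to find the criterion for a prescribed range when the players have different type spaces, since our proof of Theorem \ref{thm:main} relies on the diagonal. The second concerns convex type spaces that have lower dimension even after adding constants, as in auctions where a bidder is indifferent between many outcomes. There Proposition \ref{prop:local} can fail. The third is to remove convexity. Proposition \ref{prop:local} holds on all open type spaces, but fibers may then be disconnected, and local affine maximizers need not glue.

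\end{document}
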